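\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsthm}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\epsilon}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{A nearly tight query--approximation trade-off for $k$-submodular maximization over every matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Threshold algorithms maximize a $k$-submodular function under a matroid constraint within a constant factor, using about $nk$ value queries on $n$ elements. We ask what can be achieved with fewer queries. For every loopless matroid, every $k\ge1$ and every budget $Q\ge k\,\mathrm{polylog}(nk)$, we determine up to polylogarithmic factors the best ratio that a randomized algorithm can guarantee with probability $2/3$, when infeasible solutions may also be queried. The answer is an explicit function of the sizes of successively removed bases. The algorithm handles all nonnegative objectives, monotone or not, and makes $n\,\mathrm{polylog}(nk)$ independence queries. The matching lower bound holds for monotone objectives and a known matroid. We also prove a bound with no logarithmic loss: on every loopless matroid of rank $r$, a ratio $\alpha\ge 30r/(nk)$ requires $\Omega(\alpha^3nk)$ value queries. The trade-offs for a total size constraint and for the unconstrained problem follow as corollaries.
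\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $E$ be a set of $n$ elements, let $[k]=\{1,\ldots,k\}$ be a set of labels, and let $(k+1)^E$ be the family of $k$-tuples of pairwise disjoint subsets of $E$. A function $f:(k+1)^E\to\RR$ is \emph{$k$-submodular} if all $\bp=(P_1,\ldots,P_k)$ and $\bq=(Q_1,\ldots,Q_k)$ satisfy
\[
f(\bp)+f(\bq)\ge f(\bp\sqcup\bq)+f(\bp\sqcap\bq),
\]
where
\[
(\bp\sqcap\bq)_i=P_i\cap Q_i,\qquad
(\bp\sqcup\bq)_i=(P_i\cup Q_i)\setminus\bigcup_{j\ne i}(P_j\cup Q_j).
\]
The case $k=1$ is ordinary submodularity. We want to maximize a nonnegative $f$ over the tuples whose union is independent in a matroid $M$ of rank $r$.

The class was introduced by Huber and Kolmogorov~\cite{HK}, and Ward and \v{Z}ivn\'y~\cite{WZ} studied its unconstrained maximization. For $k\ge2$, Iwata et al.~\cite{ITY} obtained the ratio $\frac12$ in general and $\frac{k}{2k-1}$ for monotone functions. Chen~\cite{Chen} showed that the latter is optimal.

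For monotone functions, Ohsaka and Yoshida~\cite{OY} proved the ratio $\frac12$ under a total size constraint, and Sakaue~\cite{Sak} extended it to matroids. For non-monotone functions with $k\ge2$, the matroid ratio $\frac13$ of Sun et al.~\cite{SLL} has been raised in~\cite{CCG,Agg,WWY}, reaching $0.48$.

Another line of work seeks to evaluate $f$ less often. Nie et al.~\cite{Nie} applied the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{BV} to size constraints. Niu et al.~\cite{Niu}, whose paper is our starting point, did so for matroids. They obtain $\frac12-\e$ (monotone) and $\frac13-\e$ (non-monotone, $k\ge2$) with $O(\frac{nk}{\e}\log\frac r\e)$ value queries and $O(\frac n\e\log\frac r\e)$ independence queries. For monotone functions and $k=1$, Terao~\cite{Ter} obtains $1-\frac1e-\e$ with nearly linearly many queries. These results remove the greedy algorithm's factor $r$. They leave open whether the product $nk$ is necessary, and how much approximation is lost below it.

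The closest earlier results on this question concern monotone functions, $k=1$ and a size bound $B$. Kuhnle~\cite{Kuh} obtains a ratio of order $1/c$ with about $n/c+c$ queries. He and Li et al.~\cite{LFKK} proved that a constant ratio needs $\Omega(n/B)$ queries. Li et al.\ also showed that, for $B=\Theta(n)$, beating a random solution needs $\Omega(n/\log n)$ queries. Peng and Rubinstein~\cite{PR} strengthened the bound for constant ratios to $\widetilde\Omega(n)$, even for additive functions.

We determine the whole trade-off, separately for each matroid. Assume that $M$ has no loops. A \emph{peeling} of $M$ is a partition $I_1,\ldots,I_\ell$ of $E$ in which $I_d$ is a basis of $E\setminus(I_1\cup\cdots\cup I_{d-1})$. Fix a peeling and define
\begin{gather}
\psi(D,t,Q)=\max\left\{\frac1D,\ \min\left\{1,\ \frac QD,\ \Big(\frac{Q\min\{Q,t\}}{t^2D}\Big)^{1/3}\right\}\right\},\label{eq:psi}\\
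\Psi(M,k,Q)=\min_{1\le d\le\ell}\psi(dk,|I_d|,Q).\notag
\end{gather}
Put $L=\lceil\log_2(2nk)\rceil$. In the following results algorithms may query any tuple, and a ratio must be attained with probability at least $\frac23$.
\begin{itemize}
\item For an absolute constant $C$ and every $Q\ge CkL^{14}$, the best ratio achievable on $M$ with $Q$ value queries lies between $\Omega(\Psi/L^{20})$ and $O(L^2\Psi)$ (Theorems~\ref{thm:alg} and~\ref{thm:match}). The algorithm works for all nonnegative $k$-submodular functions, including non-monotone ones with $k=1$. It makes $O(nL^8)$ independence queries. The hard functions are monotone. With fewer than $\frac{2k}3-1$ value queries, no positive ratio is possible.
\item On every loopless matroid, a ratio $\alpha$ achievable with $Q\ge1$ value queries satisfies
\[
\alpha\le 15\,\frac{r}{nk}+300\Big(\frac{Q}{nk}\Big)^{1/3},
\]
even for additive functions (Theorem~\ref{thm:cube}). Hence, for fixed $\e\le\frac1{30}$ and $nk\ge100r$, the number of value queries in~\cite{Niu} is optimal up to its single logarithm. For $k\ge100$ this covers every loopless matroid.
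\item We obtain closed formulas for a total size constraint and for the unconstrained problem. For example, without constraints and for $n\ge CkL^{14}$, the best ratio with $n$ queries is $k^{-1/3}$ up to polylogarithmic factors.
\end{itemize}
The exponents of $L$ have not been optimized, so the algorithmic result is an asymptotic one.

The parameters $n$ and $r$ do not determine the answer. Let $n\le Q\le nk$. The uniform matroid of rank $n/2$ has $\Psi=\Theta((Q/nk)^{1/3})$. The matroid of the same size and rank that consists of $n/2-1$ coloops and one parallel class has $\Psi=\Theta(Q/nk)$.

Our algorithm replaces the scan of a threshold algorithm by a binary search in a random sample. The other members of the sample act as noise. The main point is that noise strong enough to hide the optimum can itself be found, and then either collected or removed. Searching by variance and by level sets comes from data streams~\cite{CCF,IW}. We also use random sets to lower marginal gains~\cite{BS}, disjoint repetitions to handle non-monotonicity~\cite{GRST}, and Karger's ideas on sampling and greedy packing in matroids~\cite{Kar}. The lower bound is related to Hellinger-distance arguments in communication complexity~\cite{BJKS} and to limits on adaptive sensing with Gaussian noise~\cite{ACD}. To avoid a logarithmic loss we need bounded noise, and Lemma~\ref{lem:linear} provides the required inequality.

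Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:lb} proves the lower bounds and the corollaries, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We identify a tuple with the set $x$ of \emph{pairs} $(e,i)$ such that $e$ belongs to its $i$-th set. Its \emph{support} $\supp(x)$ is the set of elements that occur. For $u=(e,i)$ with $e\notin\supp(x)$, the marginal gain is
\[
\Delta_uf(x)=f(x+u)-f(x).
\]
Its positive and negative parts are $\Delta^+_uf(x)\ge0$ and $\Delta^-_uf(x)\ge0$. The function is \emph{monotone} if no gain is negative, and \emph{additive} if $f(x)=\sum_{u\in x}\omega_u$. Throughout, $f\ge0$.

\begin{theorem}[\cite{WZ}]\label{thm:wz}
A function is $k$-submodular if and only if it has the following two properties.
\begin{itemize}
\item Orthant submodularity: $\Delta_{(e,i)}f(x)\ge\Delta_{(e,i)}f(y)$ for $x\subseteq y$ and $e\notin\supp(y)$.
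\item Pairwise monotonicity: $\Delta_{(e,i)}f(x)+\Delta_{(e,j)}f(x)\ge0$ for $i\ne j$ and $e\notin\supp(x)$.
\end{itemize}
\end{theorem}

We refer to the first property simply as submodularity.

\begin{lemma}\label{lem:basic}
Let $x$ and $y$ have disjoint supports. Then
\begin{enumerate}[(a)]
\item $f(x\cup y)\le f(x)+f(y)$;
\item $\sum_{u\in x}\Delta_u^+f(x-u)\le f(x)$;
\item $\sum_{u\in(E\setminus\supp(x))\times[k]}\Delta_u^-f(x)\le f(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from submodularity and $f(\emptyset)\ge0$. For (b), delete from $x$ all pairs with a positive term. By submodularity the value falls by at least the sum, and it stays nonnegative. For (c), each element has at most one label with negative gain. We can therefore add all pairs with a positive term to $x$ and argue in the same way.
\end{proof}

Let $M=(E,\mathcal F)$ be a matroid with rank function $\rk$ and rank $r\ge1$. We assume that it is loopless, since loops can be deleted with $n$ independence queries. The span of $X$ is $\spn(X)=\{e:\rk(X+e)=\rk(X)\}$, and a \emph{flat} is a set equal to its span. A tuple $x$ is \emph{feasible} if $\supp(x)\in\mathcal F$. We abbreviate $\spn(\supp(x))$ to $\spn(x)$. The problem is
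\[
\OPT=\max\{f(x):\supp(x)\in\mathcal F\}.
\]
An algorithm \emph{achieves ratio $\alpha$ with $Q$ queries} if it always makes at most $Q$ value queries and returns a feasible tuple, and if for every $f$ the returned value is at least $\alpha\OPT$ with probability at least $\frac23$. Queries are adaptive and return exact real values. All decision rules are Borel measurable.

A peeling of any subset of $E$ can be computed with $O(nL)$ independence queries. Process the elements in order, and put each into the first set $I_j$ that does not span it. At all times $\spn(I_1)\supseteq\spn(I_2)\supseteq\cdots$, so $j$ can be found by binary search. Every peeling arises from some order.

We use two known facts about matroids.

\begin{lemma}[\cite{Edm}]\label{lem:pack}
A matroid on $X$ has $d$ disjoint bases if and only if $|X\setminus Z|\ge d(\rk(X)-\rk(Z))$ for all $Z\subseteq X$.
\end{lemma}

\begin{lemma}[\cite{CCPV}]\label{lem:gap}
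Let $y$ lie in the matroid polytope and let $c\in\RR^E_{\ge0}$. Keep each element $e$ independently with probability $y_e$. The expected maximum $c$-weight of an independent set of kept elements is at least $(1-1/e)\sum_ec_ey_e$.
\end{lemma}

We also use three standard inequalities; see~\cite{BLM}.
\begin{itemize}
\item Chernoff: a sum $X$ of independent indicators satisfies $\Pr[X\ge c]\le2^{-c}$ for $c\ge6\EE X$.
\item Efron--Stein: if $X$ is a function of independent variables and $X_i$ does not depend on the $i$-th one, then $\Var X\le\sum_i\EE(X-X_i)^2$.
\item The variational bound on mutual information: $\EE g(X,Y)\le \mathrm I(X;Y)+\ln\EE e^{g(X',Y)}$, where $X'$ is a copy of $X$ independent of $Y$.
\end{itemize}

For $A\subseteq E$ and $p\le1/k$, a \emph{$p$-sample} of $A$ is the random tuple in which each $e\in A$ independently receives each label with probability $p$, and is absent with probability $1-kp$.

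Finally, $K=C_0L$, where $C_0$ is a sufficiently large absolute integer. Constants hidden in $O(\cdot)$ within proofs do not depend on $C_0$. In particular, any quantity that is $O(L+\log K)$ is less than $K$.

\section{Maximizing a $k$-submodular Function with a Given Query Budget}\label{sec:alg}

\subsection{A threshold algorithm that searches in random samples}

The algorithm has two subroutines, each making $O(L)$ value queries.

\textsc{Halve}$(x,R)$ repeats the following $L+2$ times. It splits $R$ into two parts by independent fair coins, and replaces $R$ by the part $R'$ with the larger value of $f(x\cup R')$. If exactly one pair remains at the end, it returns that pair.

\textsc{Extract}$(R)$ splits $R$ into a list of feasible tuples by peeling $\supp(R)$. It then repeatedly cuts the list into two nearly equal halves and keeps the half whose union has the larger value. It returns the last remaining tuple, or $\emptyset$ if $R=\emptyset$. If the list has $m\ge1$ members, Lemma~\ref{lem:basic}(a) shows that the result has value at least $f(R)/(2m)$.

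Algorithm~\ref{alg1} treats the classes $E_d=I_d\cup\cdots\cup I_{2d-1}$, $d=1,2,4,\ldots$, separately, where $I_j=\emptyset$ for $j>\ell$. There are at most $L$ classes. The class $E_d$ is a union of $d$ independent sets and has rank $|I_d|$.

A \emph{run} maintains a feasible solution $S$, a set $A$ of active elements, and a tuple $x\supseteq S$ against which gains are measured. Besides $S$, the tuple $x$ contains some random samples, which we call the \emph{added samples}. It need not be feasible.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Threshold search in random samples}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE A nonnegative $k$-submodular $f$, a matroid $M$, an integer $q\ge K^6k$.
\ENSURE A feasible tuple.
\STATE Compute the peeling $I_1,\ldots,I_\ell$ and record $\emptyset$.
\STATE $v\gets$ the largest value among $\emptyset$ and $12k$ independent $\frac1{2k}$-samples of $E$.
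\FOR{each class $E_d$ and each threshold $w=2^Kv,2^{K-1}v,\ldots,2^{-K}v$}
  \STATE $U\gets E_d$.
  \FOR{$K$ runs}
    \STATE $x\gets$ a $\frac1{K^2dk}$-sample of $U$; record \textsc{Extract}$(x)$.
    \STATE $S\gets\emptyset$; $A\gets U\setminus\supp(x)$.
    \FOR{$K^4q$ steps}
      \STATE Draw $p$ uniformly from $\{2^{-j}/q:0\le j<L\}$ and a $p$-sample $R$ of $A$.
      \STATE Make the step a \emph{refresh} with probability $1/q$, and a \emph{search} otherwise.
      \IF{the step is a refresh}
        \STATE Record \textsc{Extract}$(R)$; $x\gets x\cup R$; $A\gets A\setminus(\supp(R)\cup\spn(S))$.
      \ELSIF{\textsc{Halve}$(x,R)$ returns $u=(e,i)$ with $\Delta_uf(x)\ge w$}
        \STATE $A\gets A-e$; if $S+u$ is feasible, \emph{accept} $u$ by adding it to $S$ and $x$.
      \ENDIF
    \ENDFOR
    \STATE Record $S$; $U\gets U\setminus\supp(x)$.
  \ENDFOR
\ENDFOR
\RETURN the best recorded tuple.
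\end{algorithmic}
\end{algorithm}

\subsection{Three properties of random samples}

The first lemma says that a valuable sample yields a valuable feasible tuple.

\begin{lemma}\label{lem:extract}
Let $R$ be a $p$-sample of a subset of $E_d$, and let $D=dk$. With probability at least $1-2^{-K/2}$, \textsc{Extract}$(R)$ has value at least $f(R)/(K^2(1+pD))$.
\end{lemma}

\begin{proof}
Put $c=6pD+K$. The restriction of $M$ to $E_d$ has at most $n^j$ flats of rank $j$, each with at most $dj$ elements. By the Chernoff bound, such a flat contains $cj$ or more elements of $\supp(R)$ with probability at most $2^{-Kj}$. Hence, except with probability $\sum_{j\ge1}n^j2^{-Kj}\le2^{-K/2}$, every $X\subseteq\supp(R)$ has rank at least $|X|/c$. Each peeled basis then removes at least a $1/c$ fraction of what remains. So the list has $m\le\lceil cL\rceil$ members, and $2m\le K^2(1+pD)$.
\end{proof}

For $A\subseteq E\setminus\supp(x)$ and $\theta>0$, define
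\[
\Lambda_\theta(x,A)=\sum_{u\in A\times[k]}\min\{\Delta_u^+f(x),\theta\},\qquad
W_\theta(x,A)=\sum_{u\in A\times[k]}\min\{\Delta_u^+f(x),\theta\}^2.
\]
Neither quantity increases when $x$ grows or $A$ shrinks. The second lemma says that a sample of small value usually leaves little total gain.

\begin{lemma}\label{lem:total}
For a $p$-sample $R$ of $U$ and any $a,w>0$,
\[
\EE\big[\one\{f(R)\le a\}\,\Lambda_w(R,U\setminus\supp(R))\big]\le\frac{a+w}p .
\]
\end{lemma}

\begin{proof}
For $u=(e,i)$, let $R_{-e}$ be $R$ without its pair at $e$, and put
\[
z_u=\one\{f(R_{-e})\le a\}\min\{\Delta_u^+f(R_{-e}),w\}.
\]
This variable is independent of the event $u\in R$. So the left side is at most $\sum_u\EE z_u=\frac1p\EE\sum_{u\in R}z_u$. If $z_{u_0}>0$ for some $u_0\in R$, then submodularity and Lemma~\ref{lem:basic}(b) give
\[
\sum_{u\in R}z_u\le w+\sum_{u\in R-u_0}\Delta_u^+f(R-u_0-u)\le w+f(R-u_0)\le w+a.\qedhere
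\]
\end{proof}

The third lemma bounds the noise in the binary search.

\begin{lemma}\label{lem:halve}
Let $R$ be a $p$-sample of $A\subseteq E\setminus\supp(x)$, where $p\le\frac1{2k}$. Let $\theta>0$ and
\[
\eta=\frac18+\frac{17p\,W_\theta(x,A)}{\theta^2}+\frac{4p\,\big(f(x)+p\Lambda_\theta(x,A)\big)}{\theta}.
\]
Then \textsc{Halve}$(x,R)$ returns any given pair $u=(e,i)\in A\times[k]$ with probability at least
\[
p\big(\Pr[\Delta_uf(x\cup R_{-e})\ge\theta]-\eta\big).
\]
\end{lemma}

\begin{proof}
Write $W=W_\theta(x,A)$ and $\Lambda=\Lambda_\theta(x,A)$. Draw the $L+2$ coins of every element in advance. Condition on $u\in R$, which has probability $p$, and on the coins of $e$. Let $R_j$ consist of the pairs of $R_{-e}$ whose first $j$ coins agree with those of $e$, and let $R'_j=R_{j-1}\setminus R_j$. For $j\ge1$, each of $R_j$ and $R_j'$ is a $p_j$-sample of $A-e$, where $p_j=2^{-j}p$.

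By submodularity, $u$ is returned if $\Delta_uf(x\cup R_{-e})\ge\theta$, if $R_{L+2}=\emptyset$, and if
\begin{equation}\label{eq:noise}
f(x\cup R_j')-f(x\cup R_j)<\theta\qquad(1\le j\le L+2).
\end{equation}
The second condition fails with probability at most $n2^{-L-2}\le\frac18$.

Call a pair \emph{large} if its gain at $x$ exceeds $\theta$. There are at most $W/\theta^2$ large pairs, so $R_{-e}$ contains one with probability at most $pW/\theta^2$. Fix $j$, and let $P$ and $P'$ be $R_j$ and $R'_j$ with the large pairs deleted. Define
\[
g(P)=\max_{T\subseteq P}f(x\cup T).
\]
For $z\in P$ we have $0\le g(P)-g(P-z)\le\Delta_z^+f(x)$. The Efron--Stein inequality gives $\Var g(P)\le p_jW$. Since $P$ and $P'$ have the same distribution, $\EE(g(P')-g(P))^2\le4p_jW$. Thus
\[
\Pr[g(P')-g(P)\ge\theta/2]\le16p_jW/\theta^2 .
\]

Next, add the pairs of $P\setminus T$ to a maximizing $T$ one at a time. This shows that
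\[
0\le g(P)-f(x\cup P)\le\sum_{z\in P}\Delta_z^-f(x\cup P-z).
\]
Each pair lies in $P$ with probability at most $p_j$. Its element is absent from $P$ with probability at least $\frac12$. Both events are independent of the rest of $P$. The expectation of the last sum is therefore at most
\[
2p_j\,\EE\sum_{z\in(A\setminus\supp(P))\times[k]}\Delta_z^-f(x\cup P)
\le2p_j\,\EE f(x\cup P)\le2p_j(f(x)+p\Lambda),
\]
where we used Lemma~\ref{lem:basic}(c) and then submodularity. Hence
\[
\Pr[g(P)-f(x\cup P)\ge\theta/2]\le4p_j(f(x)+p\Lambda)/\theta.
\]
Since $f(x\cup P')\le g(P')$, outside these events the $j$-th inequality of (\ref{eq:noise}) holds. Summing over $j$, with $\sum_jp_j\le p$, proves the lemma.
\end{proof}

\subsection{Analysis of the ratio and of the number of queries}

We assume $\OPT>0$. First we identify a class and a threshold on which the algorithm succeeds.

Let $u=(e,i)$ maximize $f(\{u\})$. Label $E-e$ uniformly at random, and split the result into $R$ and $R'$ by fair coins. Submodularity and nonnegativity give $f(R+u)+f(R'+u)\ge f(\{u\})$. So a $\frac1{2k}$-sample of $E$ has value at least $f(\{u\})/2$ with probability at least $\frac1{4k}$. Every tuple has value at most $n\max\{f(\emptyset),f(\{u\})\}\le n\OPT$. Therefore, with probability at least $1-e^{-3}$,
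\begin{equation}\label{eq:scale}
\OPT/(2n)\le v\le n\OPT .
\end{equation}
We condition on this event.

By Lemma~\ref{lem:basic}(a), there is a class $E_d$ whose best feasible tuple $o$ has $f(o)\ge\OPT/L$. If $f(\emptyset)\ge f(o)/2$, then the recorded tuple $\emptyset$ has ratio $\frac1{2L}$, which is more than we shall claim. So assume otherwise.

Insert the pairs of $o$ in a fixed order, and sort the resulting gains as $a_1\ge a_2\ge\cdots$. Their sum is at least $f(o)/2$, and $\sum_{s\le n}1/s\le L$. Hence some $s$ has $sa_s\ge f(o)/(2L)$. Let $O\subseteq o$ consist of the pairs with the $s$ largest gains, and put $\tau=a_s$ and $Y=s\tau$. Then
\begin{equation}\label{eq:Y}
s\le|I_d|,\qquad \frac{\OPT}{2L^2}\le\frac{f(o)}{2L}\le Y\le\OPT.
\end{equation}
When any subset of $O$ is inserted in the fixed order, all gains are at least $\tau$.

Put
\[
D=dk,\qquad \varphi=\psi(D,s,q),\qquad \beta=\varphi Y/K^{10},
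\]
and note that $\frac1D\le\varphi\le\min\{1,q/D\}$. Our goal is a recorded tuple of value at least $\beta$. Define
\[
w_0=\begin{cases}K^2\beta/\min\{q,s\}&\text{if }s\le qD,\\ \tau/4&\text{if }s>qD.\end{cases}
\]
By (\ref{eq:scale}) and (\ref{eq:Y}), $|\log_2(w_0/v)|=O(L+\log K)$. So the algorithm tries a threshold $w\in[w_0,2w_0)$. From now on we consider only the $K$ runs for this $d$ and this $w$.

If $s>qD$, then $\varphi=1/D$. If $s\le qD$, then the inner minimum in (\ref{eq:psi}) is at least $1/D$, so
\begin{equation}\label{eq:phi}
\varphi^3\le\frac{q\min\{q,s\}}{s^2D},\qquad \varphi\le\frac{\min\{q,s\}}s\qquad(s\le qD).
\end{equation}
For $s>q$ the second inequality follows from the first and $1/D\le q/s$; for $s\le q$ it is trivial. Whichever case of $w_0$ applies, we get
\begin{equation}\label{eq:w}
w\le\tau/2,\qquad \beta/w\le s/K^2 .
\end{equation}

Let $\lambda=K^3D(2K^2\beta+w)$. We call a state $(x,S,A)$ of a run \emph{normal} if
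\begin{enumerate}
\item[(N1)] $f(S)<\beta$ and $f(x)\le Y/K$;
\item[(N2)] $\Lambda_w(x,A)\le\lambda$;
\item[(N3)] at least $s/2$ pairs of $A\times[k]$ have gain at least $\tau/2$ at $x$.
\end{enumerate}
If $s>qD$, no state is normal. Indeed, (N3) gives $\Lambda_w(x,A)\ge Y/8$, whereas $\lambda\le2Y/K^5+K^3Y/(2q)<Y/8$.

A \emph{level} is a number $\theta=2^jw\le\tau/2$, where $j\ge0$ is an integer. There are at most $K$ levels. For a given state, put
\[
H_\theta=\{u\in A\times[k]:\Delta_uf(x)\ge\theta\}.
\]
These sets only shrink during a run. The next claim is the core of the analysis: in a normal state, some level can be searched profitably.

\begin{claim}\label{cl:level}
In every normal state there are a level $\theta$ and a rate $p\in\{2^{-j}/q:0\le j<L\}$ such that $\eta\le\frac14$ in Lemma~\ref{lem:halve} and
\[
p\,|H_\theta|\min\{\theta/\beta,1\}\ge\frac1{2q}.
\]
\end{claim}

\begin{proof}
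Since a normal state exists, $s\le qD$. Hence $w\le2K^2\beta/\min\{q,s\}$, $\lambda\le4K^5D\beta$, and
\begin{equation}\label{eq:small}
\frac{\beta}{q\min\{w,\beta\}}\le K^{-2}.
\end{equation}
Define
\[
m_\theta=\min\{\theta,\beta\},\qquad \sigma_\theta=\theta m_\theta|H_\theta|,\qquad Z=\max\{w\lambda,\ \max_\theta\sigma_\theta\}.
\]
Fix a level $\theta$. Pairs with gain below $w$ contribute at most $\lambda$ to $\Lambda_\theta$ and at most $w\lambda$ to $W_\theta$. Any other pair has its truncated gain in $[\theta',2\theta')$ for some level $\theta'\le\theta$, and it belongs to $H_{\theta'}$. Therefore
\begin{equation}\label{eq:WL}
\begin{aligned}
W_\theta(x,A)&\le w\lambda+\sum_{\theta'\le\theta}4\theta'^2|H_{\theta'}|\le\frac{5KZ\theta}{m_\theta},\\
\Lambda_\theta(x,A)&\le\lambda+\sum_{\theta'\le\theta}2\theta'|H_{\theta'}|\le\frac{3KZ}{\min\{w,\beta\}}.
\end{aligned}
\end{equation}
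We show that some level satisfies
\begin{equation}\label{eq:good}
\theta|H_\theta|\ge\frac Y8,\qquad \frac{Z\beta}{q\sigma_\theta m_\theta}\le K^{-2}.
\end{equation}
The top level $\theta^*$ exceeds $\tau/4$, so it satisfies the first inequality by (N3).

\textbf{Case 1}: $Z=\sigma_\theta$ for some level $\theta$. Then
\[
\theta|H_\theta|=\sigma_\theta/m_\theta\ge\sigma_{\theta^*}/m_{\theta^*}\ge Y/8 .
\]
The second inequality follows from (\ref{eq:small}).

\textbf{Case 2}: $Z=w\lambda$. Take $\theta=\theta^*$. Since $\sigma_\theta\ge m_\theta Y/8$,
\[
\frac{Z\beta}{q\sigma_\theta m_\theta}\le\frac{64K^7D\beta^3}{q\min\{q,s\}\,Ym_\theta^2}.
\]
If $m_\theta=\beta$, this is at most $64K^{-3}\varphi D/q\le K^{-2}$. Otherwise $m_\theta\ge Y/(4s)$, and by (\ref{eq:phi}) it is at most $1024K^{-23}$. This proves (\ref{eq:good}).

For this level put
\[
p^*=\frac{\beta}{q\,m_\theta|H_\theta|}=\frac{\beta\theta}{q\sigma_\theta}.
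\]
We have $1\le|H_\theta|\le nk$ and $\theta|H_\theta|\ge\beta$, so $\frac1{qnk}\le p^*\le\frac1q$. Choose an available rate $p\in(p^*/2,p^*]$. It satisfies the displayed inequality of the claim. By (\ref{eq:small})--(\ref{eq:good}) and (N1),
\begin{align*}
\frac{pW_\theta}{\theta^2}&\le5K\frac{Z\beta}{q\sigma_\theta m_\theta}\le\frac5K,\\
\frac{pf(x)}\theta&\le\frac{\beta Y}{Kq\sigma_\theta}\le\frac{8\beta}{Kqm_\theta}\le\frac8{K^3},\\
\frac{p^2\Lambda_\theta}\theta&\le3K\frac{Z\beta}{q\sigma_\theta m_\theta}\cdot\frac{m_\theta}{q\min\{w,\beta\}}\le\frac3{K^3}.
\end{align*}
Thus $\eta\le\frac18+O(1/K)\le\frac14$.
\end{proof}

\begin{claim}\label{cl:drift}
Conditioned on the earlier runs, the probability that all $K^4q$ steps of a run begin in normal states is at most $1/K$.
\end{claim}

\begin{proof}
Let $V$ be the sum of $\min\{\Delta_uf(x)/\beta,1\}$ over the pairs accepted so far, with each gain taken at the time of acceptance. Since $S\subseteq x$ at all times, $V\le f(S)/\beta$. So $V<1$ in a normal state, and $V<2$ one step later. The potential
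\[
\Phi=2-V+\sum_\theta\ln(1+|H_\theta|)
\]
starts below $K^2$ and never increases. It is nonnegative up to and including the first state that is not normal.

Consider a normal state, and take $\theta$ and $p$ from Claim~\ref{cl:level}. The step uses this rate with probability $1/L$; condition on that. For $u=(e,i)\in H_\theta$, let $\pi_u=1$ if $e\in\spn(S)$, and let $\pi_u=\Pr[\Delta_uf(x\cup R_{-e})<\theta]$ otherwise.

Suppose that the average of the $\pi_u$ is at least $\frac14$. A refresh removes $u$ from $H_\theta$ with probability at least $\pi_u$. It therefore lowers $\ln(1+|H_\theta|)$ by at least $\frac{|H_\theta|/4}{1+|H_\theta|}\ge\frac18$ in expectation. A refresh has probability $1/q$.

Suppose instead that the average is below $\frac14$. By Lemma~\ref{lem:halve}, a search accepts $u$ with probability at least $p(\frac34-\pi_u)$. It therefore accepts some pair of $H_\theta$ with probability at least $p|H_\theta|/2$, and raises $V$ by at least $\frac1{4q}$ in expectation. A search has probability at least $\frac12$.

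In either case, after removing the conditioning, $\Phi$ falls by at least $\frac1{8qL}\ge\frac1{qK}$ in expectation. So the expected number of steps before the first state that is not normal is at most $K^3q$. Markov's inequality completes the proof.
\end{proof}

It remains to show that the runs cannot leave the normal states too often without producing a good solution.

\begin{claim}\label{cl:success}
With probability $1-O(1/K)$, none of the $K$ runs makes more than $2K^4$ refreshes, and one of them records a tuple of value at least $\beta$.
\end{claim}

\begin{proof}
Call a run \emph{unlucky} if all its steps begin in normal states, or if its initial state has $f(x)\le2K^2\beta$ and violates (N2). By Claim~\ref{cl:drift}, Lemma~\ref{lem:total} and Markov's inequality, a run is unlucky with probability at most $2/K$. Each of the following statements fails with probability $O(1/K)$.
\begin{enumerate}[(i)]
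\item At least $K/2$ runs are not unlucky. This follows from Markov's inequality.
\item Every run makes at most $2K^4$ refreshes. This follows from Chebyshev's inequality.
\item Every added sample satisfies the conclusion of Lemma~\ref{lem:extract}. The expected number of added samples is $K(K^4+1)$.
\item The added samples contain at most $s/8$ elements of $\supp(O)$. A given element lies in one of them with probability at most $K(K^{-2}+K^4k/q)\le2/K$.
\end{enumerate}
Assume (i)--(iv), and suppose that every recorded value is less than $\beta$.

Each acceptance raises $f(S)$ by at least $w$, and the final $S$ is recorded. So $f(S)<\beta$ and $|S|<\beta/w$ throughout every run. By (iii), an initial sample has value at most $2K^2\beta$, and a sample added by a refresh has value at most $K^2(1+D/q)\beta$. By submodularity, $f(x)$ is at most $f(S)$ plus the values of the samples added in the run. Hence
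\[
f(x)\le K^7(1+D/q)\beta\le2Y/K^3,
\]
and (N1) always holds. In a run that is not unlucky, (N2) holds initially and hence always. Such a run must therefore reach a state that violates (N3). Let $x^1,\ldots,x^m$ be the tuples $x$ in these states, one for each such run. Then $m\ge K/2$, and their supports are pairwise disjoint.

Let $O^*$ consist of the pairs of $O$ whose elements lie in no added sample and in no set $\spn(S)$ of any of the $K$ runs. As $\supp(O)$ is independent, $\spn(S)$ contains at most $|S|$ of its elements. By (iv) and (\ref{eq:w}),
\[
|O^*|\ge s-s/8-s/K\ge3s/4 .
\]
The elements of $O^*$ are active throughout all runs. Since (N3) fails at $x^j$, at least $s/4$ pairs of $O^*$ have gain below $\tau/2$ there.

Compare inserting $O^*$ into $x^j$ with inserting it into $\emptyset$, both in the fixed order. No gain is larger in the first case, and at least $s/4$ gains are smaller by at least $\tau/2$. Thus
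\[
f(O^*\cup x^j)-f(O^*)\le f(x^j)-f(\emptyset)-Y/8\le-Y/16 .
\]
By submodularity, the optimality of $o$ in $E_d$, and (\ref{eq:Y}),
\[
f(O^*\cup x^1\cup\cdots\cup x^m)\le f(O^*)-\frac{KY}{32}\le2LY-\frac{KY}{32}<0 .
\]
This contradicts $f\ge0$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $M$ be a loopless matroid, $k\ge1$ and $Q\ge K^{14}k$. There is a randomized algorithm that achieves ratio $\Psi(M,k,Q)/K^{20}$ with $Q$ value queries for all nonnegative $k$-submodular functions. It makes $O(nK^8)$ independence queries, and its number of other operations is polynomial in $n$, $k$ and $Q$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg1} with $q=\lfloor Q/K^8\rfloor$, and end any run that is about to exceed $2K^4$ refreshes. On the event of Claim~\ref{cl:success}, this does not affect the $K$ runs analyzed above. So the output has value at least $\beta$ with probability at least $1-e^{-3}-O(1/K)\ge\frac23$.

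The function $\psi(D,t,Q)$ is nonincreasing in $t$, and $\psi(D,t,Q)/Q$ is nonincreasing in $Q$. Hence $\varphi\ge\Psi(M,k,Q)/(2K^8)$. By (\ref{eq:Y}), $\beta\ge\Psi(M,k,Q)\OPT/K^{20}$.

There are $O(LK^2)$ runs in total. Each makes $O(K^4qL)$ value queries, so the total is at most $K^8q\le Q$. The initialization of a run and each refresh need $O(nL)$ independence queries. Every feasibility test in a search removes an element from $A$, so a run makes at most $n$ such tests. The stated bounds follow.
\end{proof}

\section{Lower Bounds for Every Matroid}\label{sec:lb}

In this section the algorithm knows the matroid. All hard functions are monotone and orthant submodular, with $f(\emptyset)=0$. They are $k$-submodular by Theorem~\ref{thm:wz}.

For a random $f$, an algorithm with ratio $\alpha$ and output $S$ satisfies
\begin{equation}\label{eq:yao}
\EE f(S)\ge\tfrac23\,\alpha\,\EE\OPT .
\end{equation}
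We bound the left side for each fixed random seed, so we may treat the algorithm as deterministic. On answers that are consistent with no admissible function, we let it behave arbitrarily, subject to its query budget and to feasibility of the output.

\subsection{Adaptive linear measurements with bounded noise}

A value query to an additive function is a linear measurement of its weights. Let $\xi\in\RR^N$ have independent coordinates with density $\mu_1(z)$, proportional to $(1-z^2)^{40}$ on $[-1,1]$ and zero elsewhere. Let $\mu$ be the joint density, and let $\one_u$ be the $u$-th unit vector.

\begin{lemma}\label{lem:linear}
Consider a deterministic procedure that makes at most $Q$ adaptive linear measurements of a vector $z\in\RR^N$, and let $y(z)$ be its list of answers. For all $h\in\RR$ and all measurable functions $\phi_1,\ldots,\phi_N$ with values in $[0,1]$,
\[
\sum_{u}\EE\,\phi_u(y(\xi+h\one_u))\le2\sum_u\EE\,\phi_u(y(\xi))+2000h^2Q .
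\]
\end{lemma}

\begin{proof}
We may orthonormalize the measurement vectors, omit redundant ones and add extra ones. So assume that there are exactly $Q\le N$ measurements $y_i=a_i\cdot z$, where the $a_i$ are orthonormal and $a_i$ depends only on $y_1,\ldots,y_{i-1}$.

The vectors $z$ with given first $i$ answers form an affine subspace orthogonal to $a_1,\ldots,a_i$, which we call a \emph{fibre}. By Fubini's theorem and induction on $i$, an integral over $\RR^N$ can be computed by integrating first over each fibre and then over the answers. Let $\Pi=\sum_ia_ia_i^{\top}$. This orthogonal projection is a function of $y$ and has trace $Q$.

Put $\rho=\nabla\ln\mu(\xi)$ and
\[
\kappa(z)=-(\ln\mu_1)''(z)=\frac{40}{(1+z)^2}+\frac{40}{(1-z)^2},\qquad
\Gamma=\EE\sum_j\Pi_{jj}\,\kappa(\xi_j),
\]
where $\Pi$ is evaluated at $y(\xi)$. Since $\kappa\mu_1$ is bounded, $\Gamma$ is finite.

On a fibre of the first $i-1$ answers, $a_i$ is constant and parallel to the fibre. The function $\mu$ is twice continuously differentiable and has compact support. So its first and second derivatives in direction $a_i$ integrate to zero over the fibre. These derivatives are $\mu\,(a_i\cdot\rho)$ and $\mu\,\big((a_i\cdot\rho)^2-\sum_ja_{ij}^2\kappa(\xi_j)\big)$. It follows that
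\begin{equation}\label{eq:parts}
\EE\,\Pi\rho=0,\qquad \EE\|\Pi\rho\|^2=\Gamma .
\end{equation}

\emph{Step 1: a bound in terms of $\Gamma$.}
Let $P$ and $P_u$ be the densities of $y(\xi)$ and $y(\xi+h\one_u)$. Put $v=h\Pi\one_u$. On the fibre $F$ of a complete list $y$, the vector $h\one_u-v$ is constant and parallel to $F$. Therefore
\[
P(y)=\int_F\mu(z)\,dz,\qquad P_u(y)=\int_F\mu(z-h\one_u)\,dz=\int_F\mu(z-v)\,dz .
\]
The Cauchy--Schwarz inequality on each fibre gives
\[
\int\sqrt{PP_u}\ \ge\ \EE\sqrt{\mu(\xi-v)/\mu(\xi)} .
\]

Let $X_u=-v\cdot\rho$ and $T_u=\sum_j\kappa(\xi_j)v_j^2$. We claim that
\[
\sqrt{\mu(\xi-v)/\mu(\xi)}\ge1+\tfrac12X_u-\tfrac18X_u^2-\tfrac32T_u .
\]
If $T_u>1$, the right side is negative. If $T_u\le1$, then $|v_j|/(1\pm\xi_j)\le\frac12$ for all $j$. The inequality $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$ then gives $\ln(\mu(\xi-v)/\mu(\xi))\ge X_u-T_u$, and the claim follows from $e^t\ge1+t$.

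By (\ref{eq:parts}), $\EE X_u=0$ and $\sum_u\EE X_u^2=h^2\Gamma$. Since $\sum_u\Pi_{ju}^2=\Pi_{jj}$, also $\sum_u\EE T_u=h^2\Gamma$. Hence
\[
\sum_u\int\big(\sqrt{P_u}-\sqrt P\big)^2\le\sum_u\big(\tfrac14\EE X_u^2+3\EE T_u\big)\le4h^2\Gamma .
\]
As $P_u\le2P+2(\sqrt{P_u}-\sqrt P)^2$, for every $h$ and all functions $\phi_u$ we obtain
\begin{equation}\label{eq:gamma}
\sum_u\EE\,\phi_u(y(\xi+h\one_u))\le2\sum_u\EE\,\phi_u(y(\xi))+8h^2\Gamma .
\end{equation}

\emph{Step 2: bounding $\Gamma$.}
The function $\kappa$ is unbounded, and an adaptive procedure might concentrate on coordinates where it is large. We exclude this by applying (\ref{eq:gamma}) to $\Pi$ itself. First,
\begin{equation}\label{eq:dom}
\kappa(z)\mu_1(z)\le200\mu_1(z)+\tfrac1{100}\big(\mu_1(z-\tfrac12)+\mu_1(z+\tfrac12)\big)\qquad(|z|<1).
\end{equation}
For $|z|\le\frac12$ this holds because $\kappa(z)\le200$. For $\frac12\le z<1$ we have
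\[
\kappa(z)\le\frac{160}{(1-z^2)^2},\qquad 1-z^2\le\tfrac34\big(1-(z-\tfrac12)^2\big),\qquad 1-(z-\tfrac12)^2\ge\tfrac34 .
\]
So $\kappa(z)\mu_1(z)/\mu_1(z-\frac12)\le160(3/4)^{36}<\frac1{100}$. Negative $z$ are symmetric.

Apply (\ref{eq:dom}) to the $j$-th term of $\Gamma$, for each $j$. Then use (\ref{eq:gamma}) with $\phi_j=\Pi_{jj}$ and $h=\pm\frac12$. This gives
\[
\Gamma\le200Q+\tfrac2{100}(2Q+2\Gamma).
\]
Thus $\Gamma\le250Q$, and (\ref{eq:gamma}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $b_1,\ldots,b_N$ be independent bits, independent of $\xi$, with $0<\Pr[b_u=1]\le\frac12$. Suppose that a procedure makes at most $Q$ adaptive linear measurements of $\xi+hb$ and outputs a set $S$ of coordinates. Then
\[
\sum_u\Pr[u\in S\mid b_u=1]\le4\EE|S|+4000h^2Q .
\]
\end{lemma}

\begin{proof}
Fix $b$. Apply Lemma~\ref{lem:linear} to the procedure run on $z+hb$, with $\phi_u=(1-b_u)\one\{u\in S\}$. When $b_u=0$, shifting $\xi$ by $h\one_u$ has the same effect as setting $b_u=1$. Averaging over $b$ therefore gives
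\[
\sum_u\Pr[b_u=0]\,\Pr[u\in S\mid b_u=1]\le2\EE|S|+2000h^2Q.\qedhere
\]
\end{proof}

\subsection{A lower bound without logarithmic loss}

\begin{theorem}\label{thm:cube}
Let $M$ be a loopless matroid of rank $r$ on $n$ elements, and let $k,Q\ge1$. If an algorithm achieves ratio $\alpha$ on $M$ with $Q$ value queries for all additive functions with nonnegative weights, then
\[
\alpha\le15\,\frac r{nk}+300\Big(\frac Q{nk}\Big)^{1/3}.
\]
In particular, $\alpha\ge30r/(nk)$ implies $Q\ge(\alpha/600)^3nk$.
\end{theorem}

\begin{proof}
Let $y$ maximize $\sum_e\ln y_e$ over the matroid polytope. It is positive because $M$ is loopless. Put $c_e=1/y_e$. The first-order optimality condition says that $\sum_{e\in I}c_e\le n$ for every independent set $I$.

For $u=(e,i)$, let $b_u=1$ with probability $y_e/(2k)$, independently. For a parameter $h>0$, let $f$ be additive with weights
\[
\omega_u=c_e(1+\xi_u+hb_u)\ge0 .
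\]
The probability that $e$ has a label with $b_u=1$ lies between $0.39y_e$ and $y_e$. By Lemma~\ref{lem:gap},
\[
\EE\OPT\ge0.39(1-1/e)hn\ge hn/5 .
\]

Up to a known constant, each value query is a linear measurement of $\xi+hb$. The output $S$ is feasible, so $|S|\le r$, and the terms $c_e(1+\xi_u)$ contribute at most $2n$ to its value. By Lemma~\ref{lem:plant},
\[
\EE f(S)\le2n+\frac h{2k}\sum_u\Pr[u\in S\mid b_u=1]\le2n+\frac{2h}k(r+1000h^2Q).
\]
Now (\ref{eq:yao}) gives
\[
\alpha\le15\Big(\frac1h+\frac r{nk}+\frac{1000h^2Q}{nk}\Big).
\]
Choose $h=\frac1{10}(nk/Q)^{1/3}$.
\end{proof}

\subsection{The matching lower bound}

A \emph{$(d,t)$-block} is a set of rank $t\ge1$ that is the disjoint union of $d$ independent sets of size $t$. We first show that every term of $\Psi$ is witnessed by a block.

\begin{claim}\label{cl:block}
For every $d\le\ell$, the matroid has a $(d',t)$-block with $\frac d{2L}\le d'\le d$ and $t\ge|I_d|$.
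\end{claim}

\begin{proof}
If $d\le2L$, take $I_1$ and $d'=1$. Otherwise let $d'=\lfloor(d-1)/L\rfloor\ge\frac d{2L}$. Let $F$ be a maximal flat that has $d'$ disjoint bases; the empty flat is one candidate. Let $\rk'$ be the rank function of the contraction $M/F$.

Every nonempty $X\subseteq E\setminus F$ satisfies $|X|<d'\rk'(X)$. Indeed, a minimal counterexample would have $d'$ disjoint bases in $M/F$ by Lemma~\ref{lem:pack}. Joining them to the bases of $F$ would give $d'$ disjoint bases of the larger flat $\spn(F\cup X)$.

Let $X_j=E\setminus(F\cup I_1\cup\cdots\cup I_{j-1})$. Since $I_j$ spans $X_j$, we have $|I_j\setminus F|\ge\rk'(X_j)\ge|X_j|/d'$. Hence
\[
|X_d|\le n(1-1/d')^{d-1}\le ne^{-L}<1 .
\]
So $I_d\subseteq F$, and the $d'$ bases of $F$ form the required block.
\end{proof}

In the next two claims, $M$ has a $(d,t)$-block, and an algorithm achieves ratio $\alpha>0$ with $Q\ge1$ queries for all monotone functions. Our functions ignore the elements outside the block, so we may assume that the block is all of $E$. Put $D=dk$. There are $N=tD$ pairs, and a feasible tuple has at most $t$ of them.

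\begin{claim}\label{cl:single}
$\alpha\le5Q/D$.
\end{claim}

\begin{proof}
We hide one pair, as in~\cite{Kuh,LFKK}. Let $\delta=\alpha/(2t)$, choose a pair $u^*$ uniformly, and put
\[
f(x)=\min\{1,\ \delta|x|+\one\{u^*\in x\}\}.
\]
Then $\OPT=1$, and a feasible tuple without $u^*$ has value at most $\alpha/2$. Consider the execution on the function $\min\{1,\delta|x|\}$. The algorithm can succeed on $f$ only if $u^*$ belongs to the output of that execution, or to one of its queries of size less than $1/\delta$. Therefore
\[
\frac23\le\frac{Q/\delta+t}{tD}\le\frac{3Q}{\alpha D}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:two}
If $Q<t$, then $\alpha=O(L)\cdot\max\{1/D,\ (Q^2/(t^2D))^{1/3}\}$.
\end{claim}

\begin{proof}
We hide the valuable pairs in a sparse noisy set, which is itself hidden. Put
\[
\nu=\max\{Q/t,1/D\}\le1,\qquad h=(\nu D)^{1/3}\ge1 .
\]
Let $G$ contain each pair with probability $\nu$. Let $b_u=1$ with probability $\frac1{2\nu D}\le\frac12$, and let $\gamma_u$ be standard Gaussian. All these choices, and $\xi$, are independent. Let $f$ be additive with weights
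\[
\omega_u=\omega^0_u+\frac1N+\frac{\gamma_u}{N^2},\qquad\text{where }\ \omega_u^0=\one\{u\in G\}(1+\xi_u+hb_u).
\]

We first bound what the output $S$ reveals about $G$. Regard the queries as orthonormal measurements $y_1,\ldots,y_Q$ of $\omega^0+\gamma/N^2$. Given $\omega^0$ and the earlier answers, $y_i$ is Gaussian with variance $N^{-4}$. Since $\|\omega^0\|\le3N$, we also have $\EE y_i^2\le9N^2+N^{-4}$. Gaussian variables maximize entropy for a given second moment, so the chain rule gives
\[
\mathrm I(G;S)\le\mathrm I(\omega^0;y)\le\tfrac Q2\ln(1+9N^6)\le3QL .
\]
For an independent copy $G'$ of $G$, we have $\EE e^{|S\cap G'|}\le e^{(e-1)\nu t}$. The variational bound yields
\[
\EE|S\cap G|\le3QL+2\nu t\le5L\nu t .
\]

Now condition on $G$ and $\gamma$, and apply Lemma~\ref{lem:plant} to the coordinates in $G$ and the set $S\cap G$. After averaging, and using $h\le h^3=\nu D$ and $Q\le\nu t$, we get
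\[
\EE\sum_{u\in S}\omega^0_u\le2\EE|S\cap G|+\frac h{2\nu D}\big(4\EE|S\cap G|+4000h^2Q\big)=O(L\nu t).
\]

Let $\mathcal E$ be the event that $|\gamma_u|\le N$ for all $u$. Since $N\ge t\ge2$, its probability is at least $1-1/N\ge\frac12$. On $\mathcal E$ we have $\omega^0_u\le\omega_u\le\omega_u^0+2/N$. So $f$ is monotone there, and
\[
\EE[f(S)\one_{\mathcal E}]\le O(L\nu t)+2=O(L\nu t).
\]
Each pair lies in $G$ and has $b_u=1$ with probability $\frac1{2D}$, independently of $\mathcal E$. The constant vector $1/d$ lies in the matroid polytope of the block. As in Theorem~\ref{thm:cube}, Lemma~\ref{lem:gap} gives $\EE[\OPT\one_{\mathcal E}]\ge ht/10$. Applying (\ref{eq:yao}) conditionally on $\mathcal E$, we obtain
\[
\alpha=O(L\nu/h)=O\big(L(\nu^2/D)^{1/3}\big),
\]
which is the claim.
\end{proof}

\begin{theorem}\label{thm:match}
Let $M$ be a loopless matroid and let $k,Q\ge1$. If an algorithm achieves ratio $\alpha>0$ on $M$ with $Q$ value queries for all nonnegative monotone $k$-submodular functions, then
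\[
\alpha=O(L^2)\cdot\Psi(M,k,Q)\qquad\text{and}\qquad Q\ge\tfrac{2k}3-1 .
\]
\end{theorem}

\begin{proof}
Choose $d$ attaining the minimum in $\Psi$. Take the $(d',t)$-block of Claim~\ref{cl:block}, and put $D'=d'k$. If $Q\ge t$, apply Theorem~\ref{thm:cube} to the block. If $Q<t$, apply Claim~\ref{cl:two}. In both cases
\[
\alpha=O(L)\cdot\max\left\{\frac1{D'},\ \Big(\frac{Q\min\{Q,t\}}{t^2D'}\Big)^{1/3}\right\}.
\]
Together with Claim~\ref{cl:single} and $\alpha\le1$, this gives $\alpha=O(L)\,\psi(D',t,Q)$. The function $\psi$ is nonincreasing in $t$, and $D\psi(D,t,Q)$ is nondecreasing in $D$. Hence $\psi(D',t,Q)\le2L\,\psi(dk,|I_d|,Q)$, which proves the first bound.

For the second bound, fix an element $e$, choose $i\in[k]$ uniformly, and put $f(x)=\one\{(e,i)\in x\}$. Each query tests at most one label of $e$, and so does the output. The success probability is thus at most $(Q+1)/k$.
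\end{proof}

\subsection{Corollaries for a total size constraint and for no constraint}

The constraint $|\supp(x)|\le B$, with $1\le B\le n$, defines a uniform matroid. Its peeling has $\lfloor n/B\rfloor$ sets of size $B$ and at most one smaller set. So $\Psi$ is within a constant factor of $\psi(nk/B,B,Q)$. Theorems~\ref{thm:alg} and~\ref{thm:match} give the following results, where $\widetilde\Theta$ hides powers of $L$. Both hold for all nonnegative $k$-submodular functions, and also for the monotone ones alone.

\begin{corollary}
Under a total size bound $B$, the best ratio achievable with $Q\ge K^{14}k$ value queries is
\[
\widetilde\Theta\left(\max\left\{\frac B{nk},\ \min\left\{1,\ \frac{QB}{nk},\ \Big(\frac{Q\min\{Q,B\}}{Bnk}\Big)^{1/3}\right\}\right\}\right).
\]
\end{corollary}

\begin{corollary}
Without constraints, and for $K^{14}k\le Q\le nk$, the best ratio achievable with $Q$ value queries is
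\[
\begin{cases}
\widetilde\Theta(1/k)&\text{if }Q\le n/k,\\[2pt]
\widetilde\Theta\big((Q^2/(n^2k))^{1/3}\big)&\text{if }n/k\le Q\le n,\\[2pt]
\widetilde\Theta\big((Q/(nk))^{1/3}\big)&\text{if }n\le Q\le nk.
\end{cases}
\]
\end{corollary}

\section{Conclusion}\label{sec:con}

For budgets of at least $k\,\mathrm{polylog}(nk)$ value queries, the sizes of successively removed bases determine, up to polylogarithmic factors, how well a nonnegative $k$-submodular function can be maximized over a matroid. At this precision, monotonicity makes no difference. For a constant ratio, $\Omega(nk)$ queries are necessary once $nk/r$ exceeds a suitable constant. We have not determined the correct logarithmic factors, nor the trade-off when the number of independence queries must also be sublinear.

\end{document}
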